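# Distributed Resource Allocation Without Averaging: Load Uncertainty Prevents Herding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price-based control of large populations of devices leads us to study the allocation that the distributed stochastic Lagrangian method of Doan and Beck produces at a single iteration. Without strict convexity, all $n$ nodes may switch together and miss the demand by order $n$ forever, even though the prices converge. We show that load uncertainty prevents this once the Gaussian noise in each local price exceeds a constant multiple of the largest jump in a node's response. On every fixed connected network, and for arbitrary costs, including nonconvex and discrete ones, the mean-square imbalance of the unaveraged iterate is then asymptotically at most seven times the variance of the total load. The imbalance is therefore of order $\sqrt n$, with a constant independent of the topology. We also bound the fluctuations on arbitrary dynamic networks and obtain a convergence rate on slowly changing ones. Case studies show that the noise threshold is sharp up to an absolute constant and that fast switching must be excluded.

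## I. Introduction

Many engineering tasks require $n$ networked nodes to share a resource at least cost:

$$
\mathsf P:\qquad \text{minimize } f(\mathbf x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad x_i\in\mathcal X_i,\quad \sum_{i=1}^n (x_i-b_i)=0 .
$$

Here $\mathcal X_i\subset\mathbb R$ is nonempty and compact, and $f_i$ is continuous on $\mathcal X_i$. We assume no convexity, so a node may be an on/off appliance or a generator with a start-up cost.

Doan and Beck [1] proposed a distributed method for convex instances of $\mathsf P$ in which node $i$ sees only a noisy load $\ell_i(k)$ with mean $b_i$. Each node averages its price with those of its neighbors, chooses its best response $x_i(k)$, and corrects the price by its local mismatch. They proved that the prices and the Lagrangian values converge, and pointed out that this does not imply convergence of $\mathbf x(k)$. Yet $\mathbf x(k)$ is what the devices actually do. We therefore ask how large the *imbalance*

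$$
S(k)=\sum_{i=1}^n\big(x_i(k)-b_i\big) \tag{1}
$$

can be. Under a central coordinator, identical on/off nodes see the same price and switch together, so $|S(k)|$ remains of order $n$. The distributed method drives the local prices to consensus, which suggests the same behavior. We show that the vanishing price differences left by the noise can nevertheless reduce the imbalance to order $\sqrt n$.

### A. Related work

The method of [1] applies the distributed subgradient algorithm [2] to the dual of $\mathsf P$. For general convex costs, the known primal guarantees of dual subgradient methods concern time averages, in both the centralized [3], [4] and distributed [5], [6] settings. The variant in [7] builds the averaging into the iteration. Recent last-iterate bounds for decentralized stochastic subgradient methods [8] concern the objective value. Here that is the dual value, which does not control $S(k)$.

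For nonconvex problems an average need not lie in $\mathcal X_i$. Existing methods assume or enforce uniqueness of the relaxed solution [9]–[11], or add a sampling or Shapley–Folkman recovery stage [12], [13]. When the $b_i$ are known, such methods can achieve errors smaller than $\sqrt n$. They do not cover the unmodified iteration in the presence of ties, where a subgradient iterate by itself has had no bound on its residual; see, for example, the discussion in [14].

Price-induced synchronization has been observed in demand response [15], and randomized controllers have been designed to avoid it [16], [17]. To our knowledge, no earlier result shows that the distributed Lagrangian method avoids it, or identifies the noise level needed.

Several ideas in our analysis have precedents. Noise is known to smooth a discontinuous feedback [18], [19]. Our $\ell^1$ estimate is modeled on the Crandall–Tartar principle for order-preserving maps [20], although our update does not preserve order. Bounding variances through influences with bounded total is in the spirit of [21]. We also use Newman's covariance comparison [22] and a coupling form of the zero–two law [23].

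### B. Contribution of this work

Let $V$ be the variance of the total load, which is of order $n$. Under one condition comparing the noise with the jumps of the responses, we prove the following for the unmodified iteration.

- On every sequence of networks, connected or not, a weighted time average of the variance of $S(k)$ is at most $7V$, up to a boundary term.
- On every fixed connected network, $\mathbb E S(k)\to0$ and $\limsup_k\mathbb E S^2(k)\le 7V$. This requires no averaging, convexity, or uniqueness of the optimal allocation.
- On dynamic networks, an imbalance of order $\sqrt V$ is approached at rate $\mathcal O(\sqrt{\ln (k)/k})$, up to a term measuring how fast the weights change.

We also show that the noise condition has the correct order.

Section II states the algorithm and the variance bound, and Section III gives the convergence results. Section IV contains three case studies, and Section V concludes. The proofs are in the Appendix.

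**Notation.** Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_{L^p}$ is the $L^p$ norm of a random variable. For $\mathbf y\in\mathbb R^n$, $\bar y$ is the mean of its entries and $\operatorname{osc}\mathbf y=\max_i y_i-\min_i y_i$. The letter $C$ denotes absolute constants that may change from line to line.

## II. Fluctuations of the Allocation

### A. Main Algorithm

Fix a response

$$\phi_i(v)\in\arg\min_{x\in\mathcal X_i}\{f_i(x)+vx\}$$

for each node, and write $\phi(\mathbf v)=(\phi_i(v_i))_i$. Each $\phi_i$ is bounded and nonincreasing. Let $J$ be the largest jump of any $\phi_i$. For example, $J=0$ for strictly convex costs on intervals, and $J$ is the largest device size for on/off devices.

**Algorithm 1** (distributed stochastic Lagrangian method [1]). Given a deterministic $\boldsymbol\lambda(0)$ and stepsizes $\alpha(k)>0$, the nodes compute, for $k\ge0$,

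$$
\mathbf v(k)=\mathbf A(k)\boldsymbol\lambda(k),\qquad \mathbf x(k)=\phi(\mathbf v(k)),\qquad
\boldsymbol\lambda(k+1)=\mathbf v(k)+\alpha(k)\big(\mathbf x(k)-\boldsymbol\ell(k)\big). \tag{2}
$$

Our indices for $\mathbf v$ and $\mathbf x$ are one lower than those in [1].

**Assumption 1.** The matrices $\mathbf A(k)=[a_{ij}(k)]$ are deterministic and doubly stochastic, and every row has Euclidean norm at least $\kappa>0$.

The number $\kappa\le1$ measures how much independent noise survives one averaging step. The lazy Metropolis weights used in [1] allow $\kappa=1/2$ on every graph. A central coordinator corresponds to $\mathbf A=\mathbf 1\mathbf 1^T/n$ and $\kappa=1/\sqrt n$.

**Assumption 2.** We have $\ell_i(k)=b_i+\eta_i(k)$, where the $\eta_i(k)$ are independent and their laws do not depend on $k$. Each is the sum of an $\mathcal N(0,\sigma^2)$ variable, $\sigma>0$, and an independent zero-mean variable bounded by $c\ge0$.

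This adds a Gaussian component to the bounded noise of [1]. The component may be present in the loads or injected by the nodes. Let $V=\sum_i\operatorname{Var}\eta_i(k)$, and let $\mathcal F_k$ be generated by the noise before time $k$.

We call a stepsize $\alpha$ *admissible* if

$$
\phi_i(v)-\phi_i(v+\alpha\sigma)\le\frac{\sigma\kappa}{8}\qquad\text{for all } i \text{ and } v. \tag{3}
$$

If $\sigma\kappa\ge8\max_i\operatorname{diam}\mathcal X_i$, every stepsize is admissible. More generally, **if $\sigma\kappa>8J$, every sufficiently small stepsize is admissible.** Indeed, points violating (3) as $\alpha\to0$ stay bounded, because $\phi_i$ has limits at $\pm\infty$. They would therefore accumulate at a jump of size at least $\sigma\kappa/8$.

### B. Variance Analysis

Our first result needs neither connectivity nor feasibility of $\mathsf P$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\alpha(k)$ be nonincreasing, and let $\alpha(t)$ be admissible. Then for all $K>t$,*

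$$
\sum_{k=t+1}^{K}\alpha^2(k)\operatorname{Var}\big(S(k)\mid\mathcal F_t\big)\le 7V\sum_{k=t}^{K-1}\alpha^2(k). \tag{4}
$$

The idea is that a price perturbation is used up as it changes the allocation, so its total effect over all nodes and all future times is bounded. This is false along sample paths, where a tiny perturbation can trigger a full jump. The key step, Lemma 2, shows that it is true in expectation.

## III. Feasibility of the Allocation

### A. Setting

A small variance does not exclude a large deterministic oscillation. To control the mean of $S(k)$ we need Slater's condition and connectivity.

**Assumption 3.** $\sum_i\min\mathcal X_i<\sum_i b_i<\sum_i\max\mathcal X_i$.

Let $\mathcal L(\mathbf x,\lambda)=f(\mathbf x)+\lambda\sum_i(x_i-b_i)$, and let $d(\lambda)$ be its minimum over $\prod_i\mathcal X_i$. By Assumption 3, $d$ has a maximizer $\lambda^*$. The value $d^*=d(\lambda^*)$ is a lower bound on the optimal value of $\mathsf P$, with equality for convex problems.

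**Assumption 4.** There is an integer $\tau\ge1$ such that, for all $k$ and $\mathbf y$,
$$\operatorname{osc}\big(\mathbf A(k+\tau-1)\cdots\mathbf A(k)\mathbf y\big)\le\tfrac12\operatorname{osc}\mathbf y.$$

This holds under the network assumptions of [1]; see [2]. If every $\mathbf A(k)$ has second singular value at most $\delta<1$, one may take $\tau=\lceil\ln(2n)/(2-2\delta)\rceil$. We also define

$$
D=\max_i\max_{x\in\mathcal X_i}|x-b_i|,\qquad G=D+c+\sigma\sqrt{\ln(en)},\qquad
\nu=\sup_k\frac1n\sum_{i,j}|a_{ij}(k+1)-a_{ij}(k)|. \tag{5}
$$

Note that $\nu\le2$, and that $\nu=0$ on a fixed network.

### B. Convergence Analysis

We first describe the individual iterates. The stepsizes allowed include $\alpha(0)/(k+1)^p$ for $0\le p\le1$.

**Theorem 2.** *Let Assumptions 1–4 hold with $\mathbf A(k)\equiv\mathbf A$. Let $\alpha(k)$ be nonincreasing and $(k+1)\alpha(k)$ nondecreasing. Suppose that $\alpha(k)$ is eventually admissible, as it is when $\alpha(k)\to0$ and $\sigma\kappa>8J$. Then:*

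*(a) $\lim_k\mathbb E S(k)=0$ and $\limsup_k\mathbb E S^2(k)\le7V$.*

*(b) If also $\alpha(k)\to0$ and $\lambda^*$ is unique, then*
$$\lim_k\mathbb E f(\mathbf x(k))=d^*,\qquad \limsup_k\mathbb E\big(f(\mathbf x(k))-d^*\big)^2\le7(\lambda^*)^2V.$$

Since $\mathbf x(k)$ is chosen before $\boldsymbol\ell(k)$ is used, the realized mismatch $\sum_i(x_i(k)-\ell_i(k))$ has mean square $\mathbb ES^2(k)+V$. Every rule that commits before seeing the load incurs at least $V$. Thus Algorithm 1 is asymptotically within a factor of $8$ of the best such rule, even a centralized one that knows every $b_i$.

Our next result gives a rate and allows the network to change.

**Theorem 3.** *Let Assumptions 1–4 hold and let $\boldsymbol\lambda(0)=\lambda_0\mathbf 1$. Let $\alpha(k)$ be nonincreasing and $\sqrt{k+1}\,\alpha(k)$ nondecreasing. For every $T\ge1$ such that $\alpha(T)$ is admissible,*

$$
\frac1T\sum_{k=T+1}^{2T}\mathbb E|S(k)|\le4\sqrt V+\frac{n|\lambda_0-\lambda^*|}{T\alpha(2T)}+CnG\tau\sqrt{\Big(\nu+\frac1T\Big)\ln(eT)} . \tag{6}
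$$

*Moreover, for every $k$, the expected excess cost of $\mathbf x(k)$ over the cheapest allocation with the same total is at most $CnDG\tau\alpha(k)$.*

The absolute value in (6) is inside the sum, so surpluses and deficits do not cancel. For $\alpha(k)=1/\sqrt{k+1}$ and a fixed network, the imbalance per node at a typical iteration is at most $4\sqrt V/n+\mathcal O(\tau\sqrt{\ln (T)/T})$. The mixing time enters only the transient.

## IV. Case Studies

We now test the hypotheses on three instances, all with $c=0$.

### A. A central coordinator

Let $\mathcal X_i=\{-1,1\}$, $f_i=0$ and $b_i=0$, so that $J=2$. With $\mathbf A=\mathbf 1\mathbf 1^T/n$, all nodes see the same price. Hence $|S(k)|=n$ almost surely for every $k\ge1$, whatever the noise level and stepsizes.

The conclusion of Theorem 2(a) then fails whenever $n^2>7n\sigma^2$, and in particular when $\sigma\kappa= J/6$. So the constant $8$ in the condition $\sigma\kappa>8J$ cannot be replaced by anything below $1/6$. With lazy Metropolis weights on the same complete graph, any fixed $\sigma\ge32$ gives an imbalance of order $\sqrt n$.

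### B. Weak noise

The threshold also has the correct order when $\kappa$ stays bounded away from zero. Fix $w\in(0,1/4]$ and a constant stepsize $\alpha$, and take

$$
\mathbf A=w\mathbf I+\frac{1-w}{n}\mathbf 1\mathbf 1^T,\qquad \mathcal X_i=[-3,3],\qquad f_i(x)=\frac\alpha2(|x|-1)_+^2,\qquad b_i=0,\qquad\lambda_0=\alpha .
$$

Here $\tau=1$ and $\kappa^2=w^2+(1-w^2)/n$. Theorem 3 applies if $\sigma w\ge48$. With weak noise, the same system herds for an exponentially long time.

**Proposition 1.** *If $\sigma w\le1/60$, then $|S(k)|\ge0.9\,n$ for all $k\le K$, with probability at least $1-K\big(e^{-n/2}+2e^{-n/(50\sigma^2)}\big)$.*

### C. Fast switching

Let half of the nodes be loads, with $\mathcal X_i=\{0\}$, $f_i=0$ and $b_i=1$. Let the others be generators, with $\mathcal X_i=[0,2]$, $f_i(x)=8\alpha x^2$ and $b_i=0$. Take $\mathbf A(k)=\frac12\mathbf I+\frac1{2n}\mathbf 1\mathbf 1^T$ for even $k$ and $\mathbf A(k)=\mathbf I$ for odd $k$. We may take $\kappa=1/2$ and $\tau=2$, and the constant stepsize $\alpha$ is admissible for every $\sigma>0$.

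Without noise and with equal initial prices, the generators share one output $x(k)$, and $S(k)=\frac n2(x(k)-1)$. If $k$ is even and $|x(k)-1|\le1/40$, then $x(k+1)=\frac{15}{16}x(k)<1-1/40$. Thus $|S(k)|+|S(k+1)|\ge n/80$ for all even $k$.

The responses are continuous, so for each $T\ge10$ the left side of (6) exceeds $n/250$ when $\sigma$ is small enough. Hence $\nu$ cannot be removed from (6).

## V. Concluding Remarks

Above the noise level $\sigma\kappa\asymp J$, the distributed Lagrangian method needs no recovery stage: its iterates meet the demand to the order of the load's own fluctuation. Below that level the nodes can move in lock-step. Our constants are not optimized, so for on/off devices the bounds are informative only in large populations. We leave open the exact threshold, the case of noise with no Gaussian component, and the case of several resources.

## References

[1] T. T. Doan and C. L. Beck, "Distributed resource allocation over dynamic networks with uncertainty," arXiv:1708.03543.

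[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[3] T. Larsson, M. Patriksson, and A.-B. Strömberg, "Ergodic, primal convergence in dual subgradient schemes for convex programming," *Math. Program.*, 1999.

[4] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM J. Optim.*, 2009.

[5] A. Simonetto and H. Jamali-Rad, "Primal recovery from consensus-based dual decomposition for distributed convex optimization," *J. Optim. Theory Appl.*, 2016.

[6] A. Falsone, K. Margellos, S. Garatti, and M. Prandini, "Dual decomposition for multi-agent distributed optimization with coupling constraints," *Automatica*, 2017.

[7] Yu. Nesterov and V. Shikhman, "Dual subgradient method with averaging for optimal resource allocation," *Eur. J. Oper. Res.*, 2018.

[8] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992.

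[9] R. Vujanic et al., "A decomposition method for large scale MILPs, with performance guarantees and a power system application," *Automatica*, 2016.

[10] A. Camisa, I. Notarnicola, and G. Notarstefano, "Distributed primal decomposition for large-scale MILPs," arXiv:2010.14446.

[11] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, 2016.

[12] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, "Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution," arXiv:2204.02366.

[13] B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret, and F. Bach, "Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints," arXiv:2602.06637.

[14] A. Maggiar and O. Candogan, "Distributed optimization of M-convex functions subject to linear constraints via continuous relaxation and Shapley–Folkman decomposition," arXiv:2611.27732.

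[15] M. S. Nazir and I. A. Hiskens, "Load synchronization and sustained oscillations induced by transactive control," arXiv:1702.04863.

[16] J. Bendtsen and S. Sridharan, "Efficient desynchronization of thermostatically controlled loads," arXiv:1302.2384.

[17] S. Meyn, P. Barooah, A. Bušić, Y. Chen, and J. Ehren, "Ancillary service to the grid using intelligent deferrable loads," arXiv:1402.4600.

[18] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Autom. Control*, 1976.

[19] R. Kleinberg, Y. Li, and Y. Yuan, "An alternative view: when does SGD escape local minima?" *ICML*, 2018.

[20] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, 1980.

[21] S. Chatterjee, "Superconcentration in surface growth," *Random Structures Algorithms*, 2023.

[22] C. M. Newman, "Normal fluctuations and the FKG inequalities," *Commun. Math. Phys.*, 1980.

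[23] D. Ornstein and L. Sucheston, "An operator theorem on $L_1$ convergence to zero with applications to Markov kernels," *Ann. Math. Statist.*, 1970.

[24] C. Houdré, V. Pérez-Abreu, and D. Surgailis, "Interpolation, correlation identities, and inequalities for infinitely divisible variables," *J. Fourier Anal. Appl.*, 1998.

## Appendix

### A. Preliminaries and Notations

We use four standard results.

- **Covariance identity** [24]. Let $\mathbf v$ be Gaussian with covariance $\Sigma$. Let $\mathbf v^\omega$ have the same law and be jointly Gaussian with $\mathbf v$, with cross-covariance $\omega\Sigma$. For smooth $R$ with bounded gradient,
$$
\operatorname{Var}R(\mathbf v)=\int_0^1\sum_{i,l}\Sigma_{il}\,\mathbb E[\partial_iR(\mathbf v)\,\partial_lR(\mathbf v^\omega)]\,d\omega. \tag{7}
$$
- **Gebelein's inequality.** For jointly Gaussian scalars $X,Y$, the correlation of any square-integrable $F_1(X)$ and $F_2(Y)$ is at most $|\operatorname{corr}(X,Y)|$.
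- **Efron–Stein inequality.** The variance of a function of independent variables is at most half the sum of the mean-square changes caused by resampling one variable.
- **Hájek–Rényi inequality.** For independent centered $Y_j$ and nondecreasing $B_j>0$,
$$\mathbb P\Big(\max_j\frac{|Y_1+\dots+Y_j|}{B_j}\ge1\Big)\le\sum_j\frac{\mathbb EY_j^2}{B_j^2}.$$

Put $\gamma_i=-\phi_i$, $h=\sigma\kappa/8$ and $s=\sigma/\sqrt2$. Note that $s\kappa/\sqrt2=4h$.

**Lemma 1.** *Let $\gamma$ be smooth and nondecreasing, with $\gamma(z+\varsigma)-\gamma(z)\le h$ for all $z$. If $Z$ is standard normal, then for every $\mu$,*

$$
\mathbb E\big[(1+|Z|)\gamma'(\mu+\varsigma Z)\big]\le 3h/\varsigma. \tag{8}
$$

*Proof.* For each integer $m$ we have $\int_m^{m+1}\gamma'(\mu+\varsigma z)\,dz\le h/\varsigma$. The maxima of $(1+|z|)e^{-z^2/2}/\sqrt{2\pi}$ over these unit intervals sum to less than $2(0.54+0.49+0.17+0.02)<3$. ∎

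Split $\boldsymbol\eta(k)=\boldsymbol\zeta(k)+\boldsymbol\xi(k)$ into independent parts. Here $\boldsymbol\xi(k)\sim\mathcal N(0,s^2\mathbf I)$, and $\boldsymbol\zeta(k)$ is the sum of another such vector and the bounded noise. Define

$$
\mathbf y(k)=\mathbf v(k)+\alpha(k)\big(\mathbf x(k)-\mathbf b-\boldsymbol\zeta(k)\big),\qquad\text{so that}\qquad\boldsymbol\lambda(k+1)=\mathbf y(k)-\alpha(k)\boldsymbol\xi(k).
$$

Then $\mathbf y(k)$ is a Markov chain. Its step from time $k-1$ to time $k$ has the form

$$
\mathbf v=\mathbf A(\mathbf y-\alpha\boldsymbol\xi),\qquad S^+=\mathbf 1^T(\phi(\mathbf v)-\mathbf b),\qquad \mathbf y^+=\mathbf v+\alpha'(\phi(\mathbf v)-\mathbf b-\boldsymbol\zeta), \tag{9}
$$

with $\mathbf A=\mathbf A(k)$, $\alpha=\alpha(k-1)$ and $\alpha'=\alpha(k)$.

In each one-step estimate below we may assume that the $\gamma_i$ used in that step are smooth with bounded derivatives. Mollification preserves monotonicity, boundedness and (3), and converges outside a countable set. Each $v_i$ has a density, so the estimates pass to the limit by dominated convergence.

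### B. Proofs of Results in Section II

**Lemma 2.** *In (9), let $\alpha$ be admissible and $0<\alpha'\le\alpha$. If $F$ is 1-Lipschitz for $\|\cdot\|_1$ and $|\theta|\le1/2$, then*
$$H(\mathbf y)=\mathbb E[F(\mathbf y^+)+\theta\alpha'S^+]$$
*is also 1-Lipschitz for $\|\cdot\|_1$.*

*Proof.* In law, $\alpha\boldsymbol\xi$ is $\alpha'\boldsymbol\xi$ plus an independent Gaussian vector. Averaging over translations preserves Lipschitz constants, so we may take $\alpha=\alpha'$. After rescaling prices we may take $\alpha=1$.

Let $\hat F(\mathbf w)=\mathbb EF(\mathbf w-\mathbf b-\boldsymbol\zeta)$. Each $\partial_i\hat F$ is the convolution of $\mathcal N(0,s^2\mathbf I)$ with a function bounded by $1$. It is therefore bounded by $1$ and $(1/s)$-Lipschitz in the Euclidean norm.

Up to a constant, $H(\mathbf y)=\mathbb E\Phi(\mathbf v)$, where $\Phi(\mathbf v)=\hat F(\mathbf v-\gamma(\mathbf v))-\theta\sum_i\gamma_i(v_i)$. Thus $\partial_jH=\sum_ia_{ij}\mathbb E\partial_i\Phi(\mathbf v)$. The columns of $\mathbf A$ sum to one, and we may replace $(F,\theta)$ by $(-F,-\theta)$. So it suffices to prove $\mathbb E\partial_i\Phi(\mathbf v)\le1$.

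Fix $i$ and set $U(\mathbf v)=1-(\partial_i\hat F)(\mathbf v-\gamma(\mathbf v))\ge0$. Then

$$
\partial_i\Phi=(1-U)(1-\gamma_i')-\theta\gamma_i'\le1-U+(U-\tfrac12)\gamma_i' .
$$

With $\psi(z)=\mathbb E[U(\mathbf v)\mid v_i=z]$, it remains to show

$$
\mathbb E\big[(\psi(v_i)-\tfrac12)\gamma_i'(v_i)\big]\le\mathbb E\psi(v_i). \tag{10}
$$

*Step 1: $|\psi(z')-\psi(z)|\le1/2$ whenever $0\le z'-z\le2h$.* Let $\mathbf a^T$ be row $i$ of $\mathbf A$, and put $\mathbf p=\mathbf A\mathbf a/\|\mathbf a\|^2$. Then $\mathbf v^\perp=\mathbf v-v_i\mathbf p$ is independent of $v_i$, so $\psi(z)=\mathbb EU(\mathbf v^\perp+z\mathbf p)$. By Assumption 1,

$$
\mathbf p\ge0,\qquad\|\mathbf p\|_1\le\kappa^{-2},\qquad\|\mathbf p\|\le\|\mathbf a\|^{-1}\le\kappa^{-1},\qquad s^2(\kappa^2-p_l^2\|\mathbf a\|^2)\le\operatorname{Var}v_l^\perp\le s^2 .
$$

Let $\Delta_l=\gamma_l(v_l^\perp+z'p_l)-\gamma_l(v_l^\perp+zp_l)$. Since $2hp_l\le\sigma$, condition (3) gives $0\le\Delta_l\le h$.

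At most $2/\kappa^2$ indices satisfy $p_l^2\|\mathbf a\|^2>\kappa^2/2$. For every other index, the standard deviation of $v_l^\perp$ lies in $[4h,\sigma]$, so Lemma 1 gives $\mathbb E\Delta_l\le\frac34\cdot2hp_l$. Hence $\mathbb E\|\boldsymbol\Delta\|^2\le(2+\frac32)h^2/\kappa^2$. Both $\mathbf p$ and $\boldsymbol\Delta$ are nonnegative, so

$$
\mathbb E\|(z'-z)\mathbf p-\boldsymbol\Delta\|^2\le\Big(4+\frac72\Big)\frac{h^2}{\kappa^2}\le\frac{s^2}{4}.
$$

The claim follows because $\partial_i\hat F$ is $(1/s)$-Lipschitz.

*Step 2.* Let $\pi$ be the density of $v_i$, whose standard deviation is at least $4h$. Consider the interval of length $2h$ that starts at $z$ and points toward the mean of $v_i$. On it, $\pi\ge\pi(z)/2$, and $\psi\ge(\psi(z)-\frac12)_+$ by Step 1. Therefore

$$
(\psi(z)-\tfrac12)\pi(z)\le\frac1h\int_{z-2h}^{z+2h}\psi(z')\pi(z')\,dz' .
$$

Multiply by $\gamma_i'(z)$, integrate, and exchange the integrals. Since $4h\le\sigma$, we have $\gamma_i(z'+2h)-\gamma_i(z'-2h)\le h$, and (10) follows. ∎

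Suppose now that $\alpha(t)$ is admissible, and fix $K>t$ and numbers $|\theta_k|\le1/2$. By backward induction from $H_K=0$, Lemma 2 shows that

$$
H_u(\mathbf y)=\mathbb E\Big[\sum_{k=u+1}^K\theta_k\alpha(k)S(k)\ \Big|\ \mathbf y(u)=\mathbf y\Big] \tag{11}
$$

is 1-Lipschitz for $\|\cdot\|_1$ whenever $t\le u\le K$. Let $\mathbf W_u(\mathbf y)=\big(\alpha(k)\mathbb E[S(k)\mid\mathbf y(u)=\mathbf y]\big)_{u<k\le K}$. Optimizing over the signs $\theta_k=\pm1/2$ gives

$$
\|\mathbf W_u(\mathbf y)-\mathbf W_u(\mathbf y')\|\le\|\mathbf W_u(\mathbf y)-\mathbf W_u(\mathbf y')\|_1\le2\|\mathbf y-\mathbf y'\|_1. \tag{12}
$$

**Proof of Theorem 1.** Condition on $\mathcal F_t$ and reveal $\boldsymbol\zeta(t),\boldsymbol\xi(t),\dots,\boldsymbol\zeta(K-1),\boldsymbol\xi(K-1)$ in order. The left side of (4) is the sum of the mean-square increments of the Doob martingale of the vector $(\alpha(k)S(k))_{t<k\le K}$.

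When $\boldsymbol\zeta(u)$ is revealed, the conditional mean of the unknown entries becomes $\mathbf W_u(\mathbf y(u))$. By (12) and the Efron–Stein inequality, this increment contributes at most

$$
4\alpha^2(u)\sum_i\operatorname{Var}\zeta_i(u)=\alpha^2(u)(4V-2n\sigma^2).
$$

Next reveal $\boldsymbol\xi(u)$, and use the notation (9) with $k=u+1$. The conditional mean of the entries with index above $u$ becomes

$$
\mathbf R(\mathbf v)=\big(\alpha'S^+,\ \mathbb E[\mathbf W_{u+1}(\mathbf y^+)\mid\mathbf v]\big).
$$

By (12), $\|\partial_i\mathbf R\|\le\alpha'\gamma_i'+2|1-\alpha'\gamma_i'|\le2+3\alpha\gamma_i'(v_i)$. The conditional covariance $\alpha^2s^2\mathbf A\mathbf A^T$ of $\mathbf v$ has nonnegative entries. Applying (7) to both sides and using the Cauchy–Schwarz inequality, we get

$$
\sum_k\operatorname{Var}R_k(\mathbf v)\le\operatorname{Var}\sum_i\big(2v_i+3\alpha\gamma_i(v_i)\big).
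$$

Here $\operatorname{Var}\sum_iv_i=\alpha^2n\sigma^2/2$. By (3),
$$|\gamma_i(v_i)-\gamma_i(\mathbb Ev_i)|\le h\Big(1+\frac{|v_i-\mathbb Ev_i|}{\alpha\sigma}\Big),$$
so $\operatorname{Var}\gamma_i(v_i)\le(1+1/\sqrt2)^2h^2\le3h^2$. The correlations of the $v_i$ are nonnegative and sum to at most $\mathbf 1^T\mathbf A\mathbf A^T\mathbf 1/\kappa^2=n/\kappa^2$. Gebelein's inequality then gives $\operatorname{Var}\sum_i\gamma_i(v_i)\le3n\sigma^2/64$.

This increment therefore contributes at most $(\sqrt2+3\sqrt3/8)^2\alpha^2n\sigma^2\le5\alpha^2(u)n\sigma^2$. The two contributions total at most $\alpha^2(u)(4V+3n\sigma^2)\le7V\alpha^2(u)$. ∎

### C. Proofs of Results in Section III

Under the hypotheses of either theorem, $\alpha(u)\le2\alpha(k)$ whenever $u\le k\le2u+1$.

**Disagreement.** Let $r(k)=\operatorname{osc}\boldsymbol\lambda(k)$, $\Gamma(k)=D+\|\boldsymbol\eta(k)\|_\infty$ and $\rho(k)=r(k)+\alpha(k)\Gamma(k)$. We claim that

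$$
\|\rho(k)\|_{L^p}\le C\sqrt p\,G\tau\alpha(k)\qquad(p\ge1) \tag{13}
$$

for all large $k$ in Theorem 2, and for all $k$ in Theorem 3.

Gaussian tails give $\|\Gamma(k)\|_{L^p}\le C\sqrt p\,G$. Unrolling (2) and using Assumption 4,

$$
r(k)\le2^{-\lfloor k/\tau\rfloor}r(0)+2\sum_{u<k}2^{-\lfloor(k-1-u)/\tau\rfloor}\alpha(u)\Gamma(u).
$$

The geometric weights sum to at most $2\tau$. In Theorem 2, the terms with $u\ge k/2$ have $\alpha(u)\le2\alpha(k)$. The remaining terms are exponentially small in $k$, whereas $\alpha(k)\ge\alpha(0)/(k+1)$. In Theorem 3, $r(0)=0$, and Chebyshev's sum inequality bounds the weighted sum of the $\alpha(u)$ by $\frac{2\tau}k\sum_{u<k}\alpha(u)\le6\tau\alpha(k)$. This proves (13).

**The mean price.** We have $\bar\lambda(k+1)=\bar\lambda(k)+\alpha(k)(S(k)/n-\bar\eta(k))$. Let $g(\lambda)=\frac1n\sum_i(\phi_i(\lambda)-b_i)$. It is nonincreasing, and $ng(\lambda)$ is a supergradient of $d$ at $\lambda$. Hence $g\le0$ to the right of $\lambda^*$ and $g\ge0$ to its left.

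**Lemma 3.** *If $g\le\vartheta$ on $(z,\infty)$, then on every sample path and for $t\le k$,*

$$
\bar\lambda(k)-z\le\max_{t\le u\le k}\Big\{\beta_u+\sum_{j=u}^{k-1}\alpha(j)(\vartheta-\bar\eta(j))\Big\},
$$

*where $\beta_t=\bar\lambda(t)-z$ and $\beta_u=\rho(u-1)$ for $u>t$. The mirror statement holds if $g\ge-\vartheta$ on $(-\infty,z)$.*

*Proof.* Let $u-1$ be the last time in $[t,k-1]$ at which some $v_i\le z$, and put $u=t$ if there is none. Then $\bar\lambda(u)\le z+\beta_u$, and $S(j)/n\le\vartheta$ for $u\le j<k$. ∎

For $k>t$ define

$$
\mathcal E(t,k)=\max_{t\le u<k}\rho(u)+\max_{t\le u<k}\Big|\sum_{j=u}^{k-1}\alpha(j)\bar\eta(j)\Big|.
$$

Suppose (13) holds from time $t$ on. Taking $p=\ln(e(k-t))$ there and using Doob's inequality gives

$$
\mathbb E\,\mathcal E(t,k)\le CG\tau\alpha(t)\sqrt{\ln(e(k-t))}+\frac{2\sqrt V}{n}\Big(\sum_{j=t}^{k-1}\alpha^2(j)\Big)^{1/2}. \tag{14}
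$$

Apply Lemma 3 with $\vartheta=0$ and $z=\max\{\bar\lambda(t),\lambda^*\}$, and its mirror with the minimum. This shows that $\bar\lambda(k)$ is within $\mathcal E(t,k)$ of the segment joining $\bar\lambda(t)$ and $\lambda^*$. Equivalently,

$$
|\bar\lambda(k)-\bar\lambda(t)|+|\bar\lambda(k)-\lambda^*|\le|\bar\lambda(t)-\lambda^*|+2\mathcal E(t,k). \tag{15}
$$

**Cost.** Comparing the response $x_i(k)$ with $\phi_i(\lambda)$ at the price $v_i(k)$ gives, for every $\lambda$,

$$
0\le\mathcal L(\mathbf x(k),\lambda)-d(\lambda)\le2D\sum_i|v_i(k)-\lambda|. \tag{16}
$$

In the next two lemmas, $1\le N\le t$, the stepsize $\alpha(t)$ is admissible, and (13) holds from time $t$ on. We write $m_k=\mathbb E[S(k)\mid\mathcal F_t]$ and $\epsilon_N=\nu+1/N$. The first lemma excludes persistent oscillation of the mean.

**Lemma 4.** $\ \mathbb E\sum_{k=t+1}^{t+N}|m_{k+1}-m_k|\le CnG\tau N\epsilon_N$.

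*Proof.* We compare the chain with its own time shift. Given $\mathcal F_t$, use (11) with $K=t+N$ and $\theta_k=\frac12\operatorname{sign}(m_{k+1}-m_k)$. For $t<k\le K$, apply to $\mathbf y(k)$ the transition meant for $\mathbf y(k-1)$:

$$
\tilde{\mathbf v}=\mathbf A(k)\big(\mathbf y(k)-\alpha(k-1)\boldsymbol\xi(k)\big),\qquad\tilde{\mathbf x}=\phi(\tilde{\mathbf v}),\qquad\tilde{\mathbf y}=\tilde{\mathbf v}+\alpha(k)\big(\tilde{\mathbf x}-\mathbf b-\boldsymbol\zeta(k+1)\big).
$$

Then $H_{k-1}(\mathbf y(k))$ is the mean of $H_k(\tilde{\mathbf y})+\theta_k\alpha(k)\mathbf 1^T(\tilde{\mathbf x}-\mathbf b)$ over $\boldsymbol\xi(k)$ and $\boldsymbol\zeta(k+1)$. Put

$$\delta_k=\|\tilde{\mathbf y}-\mathbf y(k+1)\|_1+\tfrac12\alpha(k)\|\tilde{\mathbf x}-\mathbf x(k+1)\|_1.$$

Since $H_k$ is 1-Lipschitz,

$$
\theta_k\alpha(k)m_{k+1}\le\mathbb E\big[H_{k-1}(\mathbf y(k))-H_k(\mathbf y(k+1))+\delta_k\mid\mathcal F_t\big].
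$$

Sum over $k$ and subtract $\sum_k\theta_k\alpha(k)m_k=\mathbb E[H_t(\mathbf y(t))\mid\mathcal F_t]$. Taking expectations,

$$
\frac12\,\mathbb E\sum_k\alpha(k)|m_{k+1}-m_k|\le\mathbb E\|\mathbf y(t+1)-\mathbf y(t)\|_1+\sum_k\mathbb E\delta_k. \tag{17}
$$

The first term on the right is at most $CnG\tau\alpha(t)$, by (13) and the bound $|v_i(t+1)-\lambda_i(t+1)|\le r(t+1)$.

To bound $\delta_k$, let

$$
\mathbf e=\tilde{\mathbf v}-\mathbf v(k+1)=(\mathbf A(k)-\mathbf A(k+1))\boldsymbol\lambda(k+1)-(\alpha(k-1)-\alpha(k))\mathbf A(k)\boldsymbol\xi(k).
$$

The rows of $\mathbf A(k)-\mathbf A(k+1)$ sum to zero, so

$$\sum_i\|e_i\|_{L^2}\le Cn\nu G\tau\alpha(t)+n\sigma(\alpha(k-1)-\alpha(k)).$$

Now condition on $\mathbf y(k)$. For $\omega\in[0,1]$, the variable $v_i(k+1)+\omega e_i$ is jointly Gaussian with $e_i$. Because the weights are nonnegative, its standard deviation lies in $[4h\alpha(k),\sigma\alpha(k-1)]$. If $Z$ is its standardization, then $\mathbb E[|e_i|\mid Z]\le(1+|Z|)(\mathbb Ee_i^2)^{1/2}$. Write

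$$|\tilde x_i-x_i(k+1)|=\int_0^1|e_i|\,\gamma_i'\big(v_i(k+1)+\omega e_i\big)\,d\omega$$

and apply Lemma 1. After removing the conditioning by Jensen's inequality, we obtain $\alpha(k)\mathbb E|\tilde x_i-x_i(k+1)|\le\|e_i\|_{L^2}$. It follows that

$$\mathbb E\delta_k\le\frac52\sum_i\|e_i\|_{L^2}+nG(\alpha(k)-\alpha(k+1)).$$

The stepsize differences telescope, so the right side of (17) is at most $CnG\tau\alpha(t)(1+N\nu)$. Finally, $\alpha(k)\ge\alpha(t)/2$ on the left side. ∎

**Lemma 5.** *Let $\Delta_{t,N}=\mathbb E|\bar\lambda(t+1)-\lambda^*|-\mathbb E|\bar\lambda(t+N+1)-\lambda^*|$. Then*

$$
\frac1N\sum_{k=t+1}^{t+N}\mathbb E|m_k|\le\frac{n\Delta_{t,N}}{N\alpha(t+N)}+C\sqrt V\epsilon_N^{1/4}+CnG\tau\sqrt{\epsilon_N\ln(eN)}. \tag{18}
$$

*Proof.* Let $L=\lceil\epsilon_N^{-1/2}\rceil\le N$. Divide $\{t+1,\dots,t+N\}$ into at most $N/L$ blocks with lengths between $L$ and $2L$. On a block $[u,u')$,

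$$\sum_k\alpha(k)m_k=n\,\mathbb E[\bar\lambda(u')-\bar\lambda(u)\mid\mathcal F_t].$$

Each $m_k$ differs from the weighted block average by at most the variation of $m$ on the block. Hence, with sums over the block,

$$
\mathbb E\sum_k\alpha(k)|m_k|\le n\,\mathbb E|\bar\lambda(u')-\bar\lambda(u)|+2L\alpha(t)\,\mathbb E\sum_k|m_{k+1}-m_k|.
$$

Apply (15) and sum over the blocks, so that the distances to $\lambda^*$ telescope. By (14) and Lemma 4, the total is at most

$$
n\Delta_{t,N}+CN\alpha(t)\Big(\frac{nG\tau\sqrt{\ln(eN)}}{L}+\sqrt{\frac VL}+nG\tau L\epsilon_N\Big).
$$

Divide by $N\alpha(t+N)$, and use $1/L\le\sqrt{\epsilon_N}$ and $L\epsilon_N\le3\sqrt{\epsilon_N}$. ∎

**Proof of Theorem 2.** In this proof, $C'$ denotes constants that may depend on the instance, but not on $t$, $N$, $M$ or $Q$.

*Step 1: a tail bound.* Suppose that $g\le-\varepsilon<0$ on $(z,\infty)$. We claim that

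$$
\lim_{Q\to\infty}\limsup_{t\to\infty}\mathbb P\big(\bar\lambda(t)\ge z+Q\alpha(t)\big)=0. \tag{19}
$$

Let $B_u=Q\alpha(t)+\varepsilon\sum_{j=u}^{t-1}\alpha(j)$. By Lemma 3 on $[0,t]$, the event in (19) implies that $\beta_u+|\sum_{j=u}^{t-1}\alpha(j)\bar\eta(j)|\ge B_u$ for some $u\le t$. For fixed $z$, (13) gives $\mathbb E\beta_u^2\le C'\alpha^2(u)$ for all $u$. The Chebyshev and Hájek–Rényi inequalities, the latter in reverse time, bound the probability by $C'\sum_{u\le t}\alpha^2(u)/B_u^2$.

The terms with $u\ge t/2$ total at most $4\sum_{j\ge0}(Q+\varepsilon j)^{-2}$, which vanishes as $Q\to\infty$. For $u<t/2$ we have $B_u\ge\varepsilon(u+1)\alpha(u)\ln\frac{t+1}{u+1}$, where the logarithm is at least $\ln2$. By dominated convergence, the sum of these terms vanishes as $t\to\infty$. This proves (19). Its mirror follows in the same way.

*Step 2: the mean imbalance on long windows.* Fix $\varepsilon>0$. Apply (19) with $z=\inf\{\lambda:g(\lambda)<-\varepsilon\}$ if this set is nonempty, and argue likewise on the other side. We obtain $Q$ such that, for all large $t$, with probability at least $1-\varepsilon^2$,

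$$
g\ge-\varepsilon\ \text{ on }\big(-\infty,\bar\lambda(t)-Q\alpha(t)\big),\qquad g\le\varepsilon\ \text{ on }\big(\bar\lambda(t)+Q\alpha(t),\infty\big).
$$

On this event, Lemma 3 gives

$$|\bar\lambda(t+N)-\bar\lambda(t)|\le(Q+\varepsilon N)\alpha(t)+\mathcal E(t,t+N).$$

The left side has $L^2$ norm at most $CGN\alpha(t)$, so the complementary event contributes at most $CG\varepsilon N\alpha(t)$ to its mean. Using (14), and since $\varepsilon$ is arbitrary,

$$\lim_{N\to\infty}\limsup_{t\to\infty}\frac{\mathbb E|\bar\lambda(t+N)-\bar\lambda(t)|}{N\alpha(t)}=0.$$

This controls $\Delta_{t,N}$ in (18). Since $\nu=0$, we conclude that

$$
\lim_{N\to\infty}\limsup_{t\to\infty}\frac1N\sum_{k=t+1}^{t+N}\mathbb E|m_k|=0. \tag{20}
$$

*Step 3: consecutive iterates have nearly the same law.* Let $\mu_t$ be the law of $\boldsymbol\lambda(t)$, and let $P_t$ be the transition kernel of (2) at time $t$. We show that $\|\mu_{t+1}-\mu_t\|_{TV}\to0$.

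For fixed $j$, $\alpha(t+j)/\alpha(t)\to1$. The responses are bounded and the noise has a Gaussian component, so $P_{t+j}$ and $P_t$ become close in total variation, uniformly in the state. It therefore suffices to prove

$$
\lim_{M\to\infty}\limsup_{t\to\infty}\|\mu_tP_t^{2M+1}-\mu_tP_t^{2M}\|_{TV}=0. \tag{21}
$$

Run the homogeneous chain $P_t$ from $\mu_t$ for $M$ stages. Each stage lasts one or two steps according to an independent fair coin. By the argument for (13), the expected oscillation at the start of each stage is at most $C'\alpha(t)$.

Suppose that a stage starts at $\boldsymbol\lambda$ with $\operatorname{osc}\boldsymbol\lambda\le Q\alpha(t)$. The noise density is positive and continuous. Hence both $P_t(\boldsymbol\lambda,\cdot)$ and $P_t^2(\boldsymbol\lambda,\cdot)$ dominate $q$ times the uniform law on $\boldsymbol\lambda+[0,\alpha(t)]^n$, where $q=q(Q)>0$ does not depend on $t$ or $\boldsymbol\lambda$. We may thus declare the stage *free* with probability $q$, independently of its coin, and in that case draw its endpoint from this uniform law. Otherwise we use the residual law.

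With probability at least $1-2C'/Q$, at least half of the stages start with oscillation at most $Q\alpha(t)$. Consequently the number $M'$ of free stages tends to infinity in probability as $M\to\infty$, uniformly in large $t$.

Let $\boldsymbol\Lambda$ be the final state and $\Theta\le2M$ the elapsed time. Condition on all endpoints, on which stages are free, and on the coins of the other stages. Then $\Theta$ is a constant plus a $\mathrm{Binomial}(M',1/2)$ variable. So the laws of $(\boldsymbol\Lambda,\Theta)$ and $(\boldsymbol\Lambda,\Theta-1)$ differ by at most $\mathbb E(M'+1)^{-1/2}$ in total variation. The kernel $(\boldsymbol\lambda,j)\mapsto P_t^{2M-j}(\boldsymbol\lambda,\cdot)$ maps these two laws to $\mu_tP_t^{2M}$ and $\mu_tP_t^{2M+1}$. This proves (21).

*Step 4: conclusion.* The imbalance $S(k)$ is a fixed function of $\boldsymbol\lambda(k)$, bounded by $nD$. For fixed $N$ and $t\to\infty$, Step 3 and Theorem 1 give

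$$
\mathbb ES(t)=\frac1N\sum_{k=t+1}^{t+N}\mathbb Em_k+o(1),\qquad
\mathbb ES^2(t)\le7V+\frac{nD}N\sum_{k=t+1}^{t+N}\mathbb E|m_k|+o(1).
$$

Part (a) follows from (20).

If $\lambda^*$ is unique, then $g(z)<0$ for $z>\lambda^*$ and $g(z)>0$ for $z<\lambda^*$. When $\alpha(k)\to0$, (13), (19) and its mirror give $v_i(k)\to\lambda^*$ in probability. By (16), the bounded variable $f(\mathbf x(k))+\lambda^*S(k)-d^*$ tends to zero in probability, and hence in $L^2$. Part (b) now follows from part (a). ∎

**Proof of Theorem 3.** Take $t=N=T$. Since $\alpha^2(T)\le2\alpha^2(2T)$, Theorem 1 gives

$$\frac1T\sum_{k=T+1}^{2T}\mathbb E|S(k)-m_k|\le\sqrt{14V}.$$

For $j\le T$ we have $\alpha(j)\le\alpha(2T)\sqrt{3T/(j+1)}$. Using (14), (15) and $\sqrt V\le nG$,

$$
\Delta_{T,T}\le\mathbb E|\bar\lambda(T+1)-\lambda^*|\le|\lambda_0-\lambda^*|+CG\tau\alpha(2T)\sqrt{T\ln(eT)}.
$$

By the arithmetic–geometric mean inequality, the middle term in (18) is at most $\frac14\sqrt V+CnG\sqrt{\epsilon_T}$. Since $\sqrt{14}+\frac14<4$, we obtain (6).

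For the cost, use (16) with $\lambda=\bar\lambda(k)$. Every allocation $\mathbf x'$ with the same total as $\mathbf x(k)$ satisfies

$$f(\mathbf x(k))-f(\mathbf x')=\mathcal L(\mathbf x(k),\lambda)-\mathcal L(\mathbf x',\lambda)\le2nDr(k).$$

Now apply (13). ∎

### D. Proof of the Result in Section IV

**Proof of Proposition 1.** Ties occur with probability zero, so we may take $\phi_i(0)=0$. Then $\phi_i(\alpha z)=-\operatorname{sign}(z)(1+\min\{|z|,2\})$, and $\Psi(z)=z+\phi_i(\alpha z)$ is odd. Put $\mathbf e(k)=(-1)^k\mathbf v(k)/\alpha-\mathbf 1$ and $\chi(e)=-\Psi(1+e)-1$. Then

$$
\mathbf e(0)=0,\qquad\mathbf e(k+1)=\mathbf A\big(\chi(\mathbf e(k))+(-1)^k\boldsymbol\eta(k)\big).
$$

Inspection of the linear pieces shows that $\chi(e)=0$ for $|e|<1$, and that $|\chi(e)|\le2|e|$ everywhere.

Gaussian tail bounds show that, with the stated probability, $\|\boldsymbol\eta(k)\|\le2\sigma\sqrt n$ and $|\bar\eta(k)|\le1/5$ for all $k<K$. Write $\mathbf e^\perp=\mathbf e-\bar e\mathbf 1$. On this event we prove by induction that $|\bar e(k)|\le1/4$ and $\|\mathbf e^\perp(k)\|\le\sqrt n/10$.

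Assume these bounds at time $k$. If $|e_i|\ge1$, then $|e_i^\perp|\ge\frac34|e_i|\ge\frac34$. Hence $|\chi(e_i)|\le\min\{\frac83|e_i^\perp|,\frac{32}9|e_i^\perp|^2\}$ for all $i$, and

$$
\frac{\|\mathbf e^\perp(k+1)\|}{\sqrt n}\le w\Big(\frac8{30}+2\sigma\Big)\le\frac1{10},\qquad|\bar e(k+1)|\le\frac{32}{900}+\frac15\le\frac14 .
$$

This completes the induction.

It follows that at most $0.02n$ nodes have $e_i(k)\le-1$. These nodes satisfy $|x_i(k)|\le3$, and all others satisfy $(-1)^{k+1}x_i(k)\ge1$. Therefore $|S(k)|\ge0.98n-0.06n\ge0.9n$. ∎
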